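# Removing the Second Leader from Bearing-Based Attitude Observers: Lower Bounds and Networks That Attain Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boughellaba and Tayebi estimate the attitudes of rotating agents at fixed, unknown positions from gyros and mutual bearings, using two leaders and an acyclic graph. One leader already fixes the reference frame, and we study what is lost without the second. Our lower bounds concern observers that use no position information, keep exact estimates exact, and let no agent read the bearings around a whole cycle. With one leader, on any graph, small bearing errors of size $\varepsilon$ can sustain an attitude error $\sqrt\varepsilon$ in every such observer. If the observer is also smooth, memoryless and asymptotically stable, gyro errors of size $\varepsilon$ can sustain an error of order $\varepsilon^{1/3}$, and convergence is not exponential. If, in addition, its linearization has only one critical mode, the worst-case error decays no faster than $t^{-1/2}$. We construct one-leader networks on which the unmodified Boughellaba–Tayebi observer is almost globally asymptotically stable (AGAS) and attains all three exponents. We also prove that, on an undirected graph with one leader, this observer is AGAS for all symmetric gains and all configurations without collinear triples exactly when every block is a triangle.

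## I. INTRODUCTION

In attitude estimation from mutual bearings, a group of agents must recover their orientations from the directions in which they see one another. This is the first stage of cascaded pose estimation, because position observers such as [1] need the bearings in a common frame. Tran, Anderson and Ahn [2] (see also [3]) treated rotating agents at fixed positions on acyclic graphs with two leaders. Boughellaba and Tayebi [4] gave a simpler AGAS observer for that setting. It only aligns the two ends of each line of sight, and it runs without position estimates. Its linearization is Hurwitz, so locally it converges exponentially and its error is at most proportional to the sensor errors.

The second leader fixes the scale of the positions, but attitudes have no scale. Indeed, other schemes need only one reference frame. Those in [5]–[7] exploit triangles; in [7], for example, two agents also align the normal of a triangle to which both belong. The recent observer in [8] first estimates positions from angles. All of these combine measurements around cycles. We know of no earlier lower bound showing what is lost without this step.

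We give such bounds for *tree-local* observers (Definition 1), a class that contains the attitude observer of [4], and we show that their exponents are attained.

1. With one leader, every tree-local observer has a gain of at least $\sqrt\varepsilon$ from bearing errors to attitude errors. If it is smooth, memoryless and asymptotically stable, its gain from gyro errors is at least $c\varepsilon^{1/3}$ and its worst-case error is not $o(1/t)$. With only one critical mode, that error is at least $ct^{-1/2}$ (Theorem 1).
2. The observer of [4] remains AGAS, for all positive gains, when leader 2 becomes a follower of agents 1 and 3. It then satisfies a local estimate with exactly these exponents. The same holds for a larger family of networks built from triangles, under a symmetry condition on the gains (Theorem 2).
3. Among undirected graphs with one leader, only this family is AGAS for all symmetric gains and all configurations without collinear triples. With any number of leaders, a directed cycle of length at least four destroys AGAS for some gains and positions (Theorem 3).

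The lower bounds come from a *twist*, in which each estimate is rotated about the line joining its agent to the leader, by an angle proportional to their distance. This field of frames is Cartan's "spiral staircase" [9]. To first order it solves the same equations as the dilation in bearing rigidity [1]. Unlike the dilation, it can be detected at second order, which is why one leader can suffice but gives slow convergence.

Sections II and III fix the notation and the problem. Section IV contains the results and proofs, Section V solves an example in closed form, and Section VI concludes.

## II. PRELIMINARIES

### A. Notations

We write $[x]^\times y=x\times y$, and $P_b=I_3-bb^T$ for a unit vector $b$. The rotation angle of $Q\in SO(3)$ is $\theta(Q)\in[0,\pi]$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the network and the observer, but not on time or on the noise. An equilibrium is AGAS if it is asymptotically stable and attracts all initial conditions outside a null set.

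### B. Graph Theory

Information flows along a directed graph $\mathcal G$ on $\{1,\dots,n\}$, and $\mathcal N_i$ is the set of agents from which $i$ receives data. A *link* is an unordered pair of agents that measure each other's bearing. Every edge of $\mathcal G$ is a link. A *block* of a connected undirected graph is a bridge or a maximal 2-connected subgraph. A *triangular cactus* is a connected graph all of whose blocks are triangles.

### C. Standard Facts

- **(F1)** An asymptotically stable equilibrium of a smooth vector field on $\mathbb R^N$ has index $(-1)^N$ [10].
- **(F2)** An equilibrium of a smooth vector field lies on a locally invariant $C^3$ center manifold, tangent to the generalized eigenspace of the eigenvalues on the imaginary axis [11].
- **(F3)** Near a critical point with value zero and a positive semidefinite Hessian of corank one, a smooth function equals $\|y\|^2+g(z)$ in suitable smooth coordinates $(y,z)$, with $z\in\mathbb R$ [12].
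- **(F4)** Every solution of an analytic gradient flow on a compact manifold converges to a critical point [13]. The solutions whose limit has a negative Hessian eigenvalue start in a null set ([14], applied to the time-one map).
- **(F5)** A compact asymptotically stable set of a smooth vector field has arbitrarily small neighborhoods that remain forward invariant under all sufficiently small perturbations, possibly time-varying. These are sublevel sets of a smooth Lyapunov function [15].

## III. PROBLEM STATEMENT

The agents have distinct fixed positions $p_i\in\mathbb R^3$ and attitudes obeying $\dot R_i=R_i[\omega_i]^\times$, with $\omega_i$ bounded. Let $b_{ij}=(p_j-p_i)/\|p_j-p_i\|$. Agent $i$ measures $\omega_i+\nu_i$ and, on each of its links, a unit vector $R_i^T\bar b_{ij}$, where

$$\|\nu_i(t)\|\le\varepsilon_\omega,\qquad \|\bar b_{ij}(t)-b_{ij}\|\le\varepsilon_b .$$

Agent 1 is a leader, and there is at least one follower. Each leader $l$ has $\mathcal N_l=\varnothing$ and $\hat R_l=R_l$. Each follower runs

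$$\dot{\hat R}_i=\hat R_i[\omega_i+\nu_i]^\times+[\sigma_i]^\times\hat R_i \tag{1}$$

with some correction $\sigma_i$. The errors $Q_i=\hat R_iR_i^T$ satisfy

$$\dot Q_i=[\sigma_i+\hat R_i\nu_i]^\times Q_i. \tag{2}$$

We measure them by $e=\max_i\theta(Q_i)$ and call the state $e=0$ *the identity*. Let $u_{ij}=Q_i\bar b_{ij}$, which agent $i$ obtains by applying $\hat R_i$ to its measurement. The observer of [4], with its common gain absorbed into the gains $k_{ij}>0$, is

$$\sigma_i=\sum_{j\in\mathcal N_i}k_{ij}\,u_{ji}\times u_{ij}. \tag{3}$$

Without noise, this reads $\sigma_i=\sum_jk_{ij}\,Q_ib_{ij}\times Q_jb_{ij}$.

**Definition 1.** An observer (1) is *tree-local* if each follower $i$ has a set $\mathcal F_i$ of links, containing no cycle, such that:

a. $\sigma_i(t)$ is a function of the histories, up to time $t$, of all attitude estimates, all gyro readings, and the bearings measured at both ends of the links in $\mathcal F_i$;

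b. for all positions near the actual ones and all rotational motions, $\sigma_i\equiv0$ whenever the measurements are noise-free and all estimates are exact.

It is *smooth* if each $\sigma_i$ is a smooth function of the current vectors $u_{kl},u_{lk}$, $\{k,l\}\in\mathcal F_i$, alone. In particular, a smooth observer is memoryless.

Observer (3) is smooth and tree-local, with $\mathcal F_i$ a star. The observer of [2], with its auxiliary state started at zero, is tree-local. The definition allows memory, switching and time-varying gains. It also allows an agent to read all links within $r$ hops when the girth exceeds $2r+1$.

We describe robustness by a local input-to-state estimate

$$e(t)\le\beta(e(0),t)+\gamma_b(\varepsilon_b)+\gamma_\omega(\varepsilon_\omega), \tag{4}$$

with $\beta\in\mathcal{KL}$ and $\gamma_b,\gamma_\omega\in\mathcal K$, required for all solutions with small $e(0),\varepsilon_b,\varepsilon_\omega$. We describe speed by $E_\delta(t)$, the supremum of $e(t)$ over noise-free solutions with $e(0)\le\delta$.

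**Problem 1.** With one leader, how small can $\gamma_b$, $\gamma_\omega$ and $E_\delta$ be for a tree-local observer, and on which graphs is (3) AGAS?

## IV. MAIN RESULTS

### A. Lower Bounds

Let $D$ be the largest distance from agent 1 to a follower, and put $a_i=(p_i-p_1)/D$. Let $\rho$ be the largest value of $\|a_l\|$ over the leaders, so that $\rho=0$ when there is one leader. The *twist* $Q^s$ is defined by

$$Q_i^s=\exp(s[a_i]^\times)\ \text{ for followers},\qquad Q_l^s=I_3\ \text{ for leaders}.$$

For $0\le s\le\pi$ its error is $e=s$.

**Lemma 1.** For all $i\ne j$ and $s\ge0$,

$$\|(Q_i^s-Q_j^s)b_{ij}\|\le s^2+\rho s. \tag{5}$$

Moreover, for every tree-local observer and all small $s$, there are constant $\bar b_{ij}$ with $\varepsilon_b\le s^2+\rho s$ for which $Q\equiv Q^s$ is a solution with $\nu_i\equiv0$ and $\sigma_i\equiv0$.

*Proof.* For a unit vector $b$, the norm of $Q_i^sb-b-s\,a_i\times b$ is at most $s^2/2$ for a follower, by Taylor's formula, and at most $\rho s$ for a leader. Since $a_i-a_j$ is parallel to $b_{ij}$, we have $a_i\times b_{ij}=a_j\times b_{ij}$. Subtracting gives (5), which is trivial if both agents are leaders.

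For $i<j$ put $g_{ij}=Q_i^sb_{ij}$ and $g_{ji}=-g_{ij}$. For all $i\neq j$ put $\bar b_{ij}=(Q_i^s)^Tg_{ij}$. By (5), these bearings are within $s^2+\rho s$ of the true ones.

Fix a follower $i$. Since $\mathcal F_i$ is a forest, we can keep one agent of each tree in place and choose positions $p'$ with

$$p'_l-p'_k=\|p_l-p_k\|\,g_{kl},\qquad\{k,l\}\in\mathcal F_i .$$

Then $p'\to p$ as $s\to0$. Consider a fictitious network with positions $p'$ and attitudes $R'_k=Q_k^sR_k$. Its angular velocities are $\omega_k$, and its noise-free measurements on $\mathcal F_i$ are $(R'_k)^Tg_{kl}=R_k^T\bar b_{kl}$. The estimates $\hat R_k=Q_k^sR_k$ are exact for it. Agent $i$ sees the same data in both networks, so $\sigma_i\equiv0$ by Definition 1b. This holds for every follower, so $Q\equiv Q^s$ solves (2). ∎

The next lemma shows that stability forces a singular vector field to vanish to third order along some curve.

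**Lemma 2.** Let the origin be asymptotically stable for a smooth vector field $f$ on $\mathbb R^N$, and let $A=Df(0)$ be singular. Then there are $\xi\ne0$ and $\eta$ such that $f(s\xi+s^2\eta)=O(s^3)$.

*Proof.* Write $f(x)=Ax+B(x)+O(\|x\|^3)$ with $B$ quadratic. Let $\Pi$ be the orthogonal projection onto $(\operatorname{im}A)^\perp$. If $\Pi B(\xi)=0$ for some nonzero $\xi\in\ker A$, any solution $\eta$ of $A\eta=-B(\xi)$ proves the claim.

Suppose instead that $\|\Pi B(\xi)\|\ge c\|\xi\|^2$ on $\ker A$. Decompose $x=\xi+\zeta$ with $\xi\in\ker A$ and $\zeta\perp\ker A$, and put $h(x)=A\zeta+\Pi B(\xi)$. Assume that a convex combination of $f(x)$ and $h(x)$ vanishes at a small $x\neq0$. Applying $I-\Pi$ gives $\zeta=O(\|x\|^2)$, so $\|\xi\|\ge\|x\|/2$. Applying $\Pi$ then gives $\Pi B(\xi)=O(\|x\|^3)$, which is impossible.

Hence $f$ and $h$ have the same index. Up to sign, the index of $h$ is the degree at the origin of $\Pi B:\ker A\to(\operatorname{im}A)^\perp$. This degree is even, because the preimages of a nonzero regular value come in pairs $\pm\xi$. This contradicts (F1). ∎

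**Theorem 1.** Consider any links, any positions, any rotational motions and any tree-local observer.

i) If (4) holds, then $\gamma_b(\varepsilon)\ge\varepsilon/(\rho+\sqrt\varepsilon)$ for all small $\varepsilon>0$. With one leader, $\gamma_b(\varepsilon)\ge\sqrt\varepsilon$.

Suppose further that there is one leader, the observer is smooth, and the identity is asymptotically stable without noise.

ii) If (4) holds, then $\gamma_\omega(\varepsilon)\ge c\,\varepsilon^{1/3}$ for all small $\varepsilon$.

iii) For every $\delta>0$, $\limsup_{t\to\infty}tE_\delta(t)>0$. In particular, the identity is not exponentially stable.

iv) If the linearization has only one eigenvalue on the imaginary axis, counted with multiplicity, then $\liminf_{t\to\infty}\sqrt t\,E_\delta(t)>0$ for every $\delta>0$.

*Proof.* i) The value $s=\varepsilon/(\rho+\sqrt\varepsilon)$ satisfies $s\le\sqrt\varepsilon$, and hence $s^2+\rho s\le\varepsilon$. Apply (4) to the constant solution of Lemma 1 and let $t\to\infty$.

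For the other claims, use the coordinates $Q_i=\exp([x_i]^\times)$ for the followers. Without noise, (2) is an autonomous system $\dot x=f(x)=J(x)\sigma(x)$, with $J$ smooth and $J(0)=I$. By Lemma 1, the corrections vanish at $Q^s$ for bearings within $s^2$ of the true ones. Smoothness then gives $f(sa)=O(s^2)$, where $a\neq0$ stacks the vectors $a_i$. Thus $Df(0)$ is singular.

ii) By Lemma 2, there are states with $cs\le e\le Cs$ and $\|\sigma\|\le Cs^3$ for all small $s>0$. The gyro errors $\nu_i=-R_i^TQ_i^T\sigma_i$ make such a state a constant solution of (2). Take $Cs^3=\varepsilon$ and let $t\to\infty$ in (4).

iii) The center manifold (F2) has dimension $d\ge1$. Let $\dot y=g(y)$ be the system on it, with flow $\phi_t$. The eigenvalues of $Dg(0)$ lie on the imaginary axis, so its trace is zero and $|\operatorname{div}g(y)|\le C\|y\|$. By stability, solutions starting in a small ball $\mathcal B$ of the center manifold remain on it. Liouville's formula gives

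$$\operatorname{vol}(\mathcal B)\exp\Big(-C\int_0^tE_\delta(\tau)\,d\tau\Big)\le\operatorname{vol}\phi_t(\mathcal B)\le CE_\delta(t)^d .$$

If $tE_\delta(t)\to0$, the left side is $t^{-o(1)}$ and the right side is $o(1/t)$, a contradiction.

iv) Now $d=1$ and $g(y)=\alpha y^2+O(|y|^3)$. Stability forces $\alpha=0$. Along a small nonzero solution we then have $\frac{d}{dt}y^{-2}\le C$, so $|y(t)|\ge(y(0)^{-2}+Ct)^{-1/2}$. ∎

**Remark 1.** Part i) also limits the two-leader setting of [4]. For small $\varepsilon$ it gives $\gamma_b(\varepsilon)\ge\varepsilon D/(2\|p_2-p_1\|)$, whatever the graph and the gains.

**Remark 2.** In Lemma 1, $u_{ij}+u_{ji}=0$ on every link. The twist therefore globally minimizes any cost that penalizes only these mismatches, so a centralized minimizer of such a cost cannot reject it either. On the other hand, the forest condition cannot be dropped. If agent 2 reads the links of a non-collinear triangle $\{1,2,3\}$, it shares two independent vectors with the leader, namely $b_{12}$ and the triangle's normal. Aligning both gives local exponential convergence, as in [7]. Theorem 1 thus limits an observer architecture, and not the information contained in the data.

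### B. One-Leader Networks That Attain the Bounds

**Assumption 1.** Agent 1 is the only leader, and there is a triangular cactus $\mathcal H$ on the agents $1,\dots,m$, $m\ge3$, called the *core*, such that:

a. no triangle of $\mathcal H$ is collinear, and for $2\le i\le m$ the set $\mathcal N_i$ consists of the neighbors of $i$ in $\mathcal H$;

b. the core gains have the form $k_{ij}=\kappa_iw_{ij}$, with $\kappa_i>0$ and $w_{ij}=w_{ji}>0$;

c. each $i>m$ has $\mathcal N_i\subseteq\{1,\dots,i-1\}$, and at least two of the bearings $b_{ij}$, $j\in\mathcal N_i$, are non-collinear.

For $m=3$, this is any network of [4] with $\mathcal N_2$ changed to $\{1,3\}$. Condition b then holds for all positive gains: take $w_{23}=1$, $\kappa_2=k_{23}$, $\kappa_3=k_{32}$ and $w_{1i}=k_{i1}/\kappa_i$.

Define

$$U=\frac12\sum_{\{i,j\}\in\mathcal H}w_{ij}\|(Q_i-Q_j)b_{ij}\|^2 .$$

Let $\nabla_i$ denote the gradient with respect to variations $[\xi_i]^\times Q_i$. Without noise, (3) gives $\sigma_i=-\kappa_i\nabla_iU$ on the core. The core therefore follows an analytic gradient flow, with

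$$\dot U=-\sum_{i=2}^m\|\sigma_i\|^2/\kappa_i. \tag{6}$$

***A single triangle***

The second case in the following proof is the rank-deficiency argument of low-rank semidefinite programming [16], [17].

**Lemma 3.** For $k\in\mathbb Z_3$, let $w_k>0$ and let $v_k,v'_k$ be non-collinear unit vectors. Every critical point on $SO(3)^3$ of

$$W=\frac12\sum_kw_k\|Q_kv_k-Q_{k+1}v'_{k+1}\|^2$$

that has a positive semidefinite Hessian is a global minimizer.

*Proof.* Put $\tau_k=w_k\,Q_kv_k\times Q_{k+1}v'_{k+1}$. Then $\nabla_kW=\tau_{k-1}-\tau_k$, so at a critical point all the $\tau_k$ equal one vector $\tau$.

Suppose $\tau=0$. Then $Q_kv_k=\pm Q_{k+1}v'_{k+1}$ for each $k$. If the sign is negative for some $k$, rotate $Q_k$ by an angle $\varphi$ about $Q_kv'_k$. Only the $k$th term of $W$ changes, and it becomes

$$w_k\big(2-\|v_k\times v'_k\|^2(1-\cos\varphi)\big).$$

Its second derivative at $\varphi=0$ is negative, contrary to the hypothesis. So all signs are positive and $W=0$.

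Suppose $\tau\ne0$. Then $\tau$ is orthogonal to all six vectors $Q_kv_k$, $Q_kv'_k$. Let the columns of $F_k\in\mathbb R^{3\times2}$ be an orthonormal basis of the span of $v_k,v'_k$. The map $Q_k\mapsto Y_k=Q_kF_k$ is a diffeomorphism from $SO(3)$ onto $\{Y_k:Y_k^TY_k=I_2\}$. With $Y=[Y_1\ Y_2\ Y_3]$, we have $W=\operatorname{tr}(YKY^T)$ for a constant symmetric $K\in\mathbb R^{6\times6}$.

The first- and second-order Lagrange conditions give a symmetric block-diagonal $\Lambda$, with $2\times2$ blocks, such that

$$Y(K-\Lambda)=0,\qquad\operatorname{tr}\big(Z(K-\Lambda)Z^T\big)\ge0$$

for every $Z=[Z_1\ Z_2\ Z_3]$ with all $Y_k^TZ_k$ skew-symmetric. Since $Y^T\tau=0$, the matrix $Z=\tau z^T$ is admissible for every $z\in\mathbb R^6$. Hence $K-\Lambda\succeq0$, and every feasible $Y'$ satisfies

$$W(Y')=\operatorname{tr}\big(Y'(K-\Lambda)Y'^T\big)+\operatorname{tr}\Lambda\ge\operatorname{tr}\Lambda=W(Y).\qquad∎$$

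Since $W$ is invariant under a common left rotation, Lemma 3 also holds with $Q_1$ fixed at $I_3$.

**Lemma 4.** Under Assumption 1 with $m=3$, the function $U$ vanishes only at $Q_2=Q_3=I_3$. Near that point, $U=\|y\|^2+z^4$ in suitable smooth coordinates $(y,z)\in\mathbb R^5\times\mathbb R$.

*Proof.* For $k\in\mathbb Z_3$, put $d_k=b_{k,k+1}$, $\ell_k=\|p_{k+1}-p_k\|$ and $u_k=Q_kd_k$. Then $u_k=Q_{k+1}d_k+O(\sqrt U)$, so

$$u_k^Tu_{k+1}=d_k^Td_{k+1}+O(\sqrt U).$$

The Gram matrices of $(u_k)$ and $(d_k)$ thus differ by $O(\sqrt U)$. Since $\sum_k\ell_kd_k=0$, it follows that $\|\sum_k\ell_ku_k\|^2=O(\sqrt U)$. Because $Q_1=I_3$, we have $u_1=d_1$ and $u_3=d_3+O(\sqrt U)$, and therefore $u_2=d_2+O(U^{1/4})$. Each of $Q_2,Q_3$ thus moves two independent vectors by $O(U^{1/4})$, which gives

$$\theta(Q_2)+\theta(Q_3)\le CU^{1/4}. \tag{7}$$

This proves the first claim.

The Hessian at the identity is $\sum w_{ij}\|(x_i-x_j)\times b_{ij}\|^2$, with $x_1=0$. On its kernel, $x_2=\lambda a_2$ and $x_3=\lambda'a_3$, and $x_3-x_2$ is parallel to $a_3-a_2$. This forces $\lambda=\lambda'$, so the corank is one. By (F3), $U=\|y\|^2+g(z)$, and (7) gives $g(z)\ge cz^4$.

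Along the twist $Q^s$ we have $U=O(s^4)$ by (5). There $y=O(s^2)$, so $|z|\ge cs$ and $g(z)\le Cz^4$. The two bounds imply $g(z)=z^4g_1(z)$ with $g_1$ smooth and $g_1(0)>0$. Replacing $z$ by $z\,g_1(z)^{1/4}$ finishes the proof. ∎

***The core***

**Proposition 1.** Under Assumption 1 with $n=m$, the identity is AGAS for the noise-free system (2), (3).

*Proof.* In each triangle of $\mathcal H$, call the vertex nearest to agent 1 the parent of the other two. Each follower $i$ has exactly one parent $\pi(i)$, so the rotations $X_i=Q_{\pi(i)}^TQ_i$ are global coordinates. In these coordinates, $U$ is a sum of single-triangle costs that depend on disjoint pairs of variables.

By Lemma 4, the identity is a strict minimum and an isolated critical point of $U$, so it is asymptotically stable. At any other critical point, some triangle cost is critical and positive. By Lemma 3, the Hessian then has a negative eigenvalue. The claim follows from (F4). ∎

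**Proposition 2.** Under Assumption 1 with $n=m$, the solutions of (2), (3) with small $e(0),\varepsilon_b,\varepsilon_\omega$ satisfy

$$e(t)\le C\left(\frac{e(0)}{\sqrt{1+e(0)^2t}}+\varepsilon_b^{1/2}+\varepsilon_\omega^{1/3}\right). \tag{8}$$

*Proof.* Applying Lemma 4 to each triangle $T$ gives local coordinates $x=(y,z)$ in which $U=\|y\|^2+\sum_Tz_T^4$. With noise, $\sigma_i=-\kappa_i\nabla_i\bar U$, where

$$\bar U=\frac12\sum_{\{i,j\}\in\mathcal H}w_{ij}\|Q_i\bar b_{ij}+Q_j\bar b_{ji}\|^2. \tag{9}$$

Hence $\dot x=-G(x)\,\partial_x\bar U+O(\varepsilon_\omega)$, with $G$ smooth, symmetric and positive definite.

Stack the weighted residuals so that $U=\|r(x)\|^2$ and $\bar U=\|r(x)+\eta(x,t)\|^2$. Both $\eta$ and $\partial_x\eta$ are $O(\varepsilon_b)$. Since $r(0,z)=O(\|z\|^2)$, we have $r=O(\|x\|)$ and $\partial_zr=O(\|x\|)$. With cubes taken componentwise, it follows that

$$\partial_y\bar U=2y+O(\varepsilon_b),\qquad\partial_z\bar U=4z^3+O(\varepsilon_b\|x\|+\varepsilon_b^2).$$

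We now remove the term $\partial_y\bar U$, to leading order, from the slow equation. Put

$$M=G_{zy}(0)G_{yy}(0)^{-1},\qquad v=z-My,\qquad S=G_{zz}(0)-MG_{yz}(0).$$

The Schur complement $S$ is positive definite. Also $G_{zy}-MG_{yy}=O(\|x\|)$ and $z^3=v^3+O(\|x\|^2\|y\|)$. Therefore

$$\dot v=-4Sv^3+O\big(\|v\|^4+\|x\|\|y\|+\|x\|\varepsilon_b+\varepsilon_b^2+\varepsilon_\omega\big),$$

$$\dot y=-2G_{yy}(x)\,y+O\big(\|x\|^3+\varepsilon_b+\varepsilon_\omega\big).$$

Put $\epsilon=\varepsilon_b+\varepsilon_\omega^{2/3}$. Near the origin, $\|x\|\le C(\|v\|+\|y\|)$ and Young's inequality give

$$\tfrac{d}{dt}\,v^TS^{-1}v\le-c\|v\|^4+C(\|y\|^2+\epsilon^2),$$

$$\tfrac{d}{dt}\|y\|^2\le-c\|y\|^2+C(\|v\|^6+\epsilon^2).$$

Let $V=v^TS^{-1}v+\lambda\|y\|^2$. Choosing $\lambda$ large and then shrinking the neighborhood yields $\dot V\le-cV^2+C\epsilon^2$. By comparison,

$$V(t)\le\frac{V(0)}{1+cV(0)t}+C\epsilon .$$

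For small data this keeps the solution in the neighborhood. Since $ce^2\le V\le Ce^2$, (8) follows. ∎

***The whole network***

The cascade argument of [4] assumes that $\sum_jk_{ij}b_{ij}b_{ij}^T$ has distinct eigenvalues. We avoid this condition by using Davenport's quaternion matrix [18]; see [19] for a related analysis of a single filter.

**Lemma 5.** Under Assumption 1 and without noise, let $i>m$ and fix trajectories with $Q_j(t)\to I_3$ for all $j\in\mathcal N_i$. Then $Q_i(t)\to I_3$ for almost every $Q_i(0)$.

*Proof.* Represent $Q_i$ by a unit quaternion $q=(q_0,q_v)$, so that $\dot q=\frac12\sigma_iq$. For pure quaternions, $a\times u=-ua-a^Tu$. It follows that

$$\dot q=\tfrac12\big(K(t)q-(q^TK(t)q)\,q\big),\qquad K(t)q=-\sum_jk_{ij}\,(Q_jb_{ij})\,q\,b_{ij}.$$

Thus $q=\zeta/\|\zeta\|$, where $\dot\zeta=\frac12K(t)\zeta$, and $\frac{d}{dt}\log\|\zeta\|=\frac12q^TK(t)q$.

Let $\bar k=\sum_jk_{ij}$ and $L_i=\sum_jk_{ij}P_{b_{ij}}$. The least eigenvalue $\mu$ of $L_i$ is positive by Assumption 1c. As $t\to\infty$, $K(t)\to\operatorname{diag}(\bar k,\ \bar kI_3-2L_i)$. Hence, uniformly in $q$,

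$$\tfrac{d}{dt}q_0^2\ge2\mu\,q_0^2(1-q_0^2)-o(1).$$

So there is a time $t_0$ such that any solution with $q_0^2\ge\frac12$ at some $t\ge t_0$ has $q_0^2\to1$. For such a solution, $t^{-1}\log\|\zeta\|\to\bar k/2$.

Every other solution has $q^TK(t)q\le\bar k-\mu+o(1)$, and so $\limsup t^{-1}\log\|\zeta\|\le(\bar k-\mu)/2$. The initial values $\zeta(0)$ obeying this bound form a linear subspace. It is proper, since it omits the solution with $\zeta(t_0)=(1,0)$. Its unit vectors represent a null set of rotations. ∎

**Theorem 2.** Under Assumption 1, observer (3) makes the identity AGAS without noise, and (8) holds for small $e(0),\varepsilon_b,\varepsilon_\omega$. For every small $\delta>0$ and all large $t$,

$$c\,t^{-1/2}\le E_\delta(t)\le C\,t^{-1/2}.$$

*Proof.* Propositions 1 and 2 cover the core, and we add the agents $i>m$ in order. Almost global attraction is preserved at each step by Lemma 5 and Fubini's theorem. In exponential coordinates,

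$$\dot x_i=-L_ix_i+O\Big(\|x_i\|^2+\sum_{j\in\mathcal N_i}\|x_j\|+\varepsilon_b+\varepsilon_\omega\Big).$$

For $e(0)\le1$, the function $h(t)=e(0)/\sqrt{1+e(0)^2t}$ satisfies $h(\tau)\le h(t)\sqrt{1+t-\tau}$ when $\tau\le t$. Its convolution with a decaying exponential is therefore at most $Ch(t)$. Since $L_i\succ0$, (8) extends to agent $i$. This also proves stability and the upper bound on $E_\delta$.

For the lower bound, start at $Q^s$, where $U\le Cs^4$ by (5). By (6) and the Cauchy–Schwarz inequality,

$$\theta(Q_2(t))\ge s\|a_2\|-\int_0^t\|\sigma_2\|\,d\tau\ge s\|a_2\|-Cs^2\sqrt t .$$

Take $s=\|a_2\|/(2C\sqrt t)$, which is at most $\delta$ for large $t$. ∎

For $m=3$, the linearization has a simple zero eigenvalue and all its other eigenvalues are negative. Hence none of the exponents in parts i), ii) and iv) of Theorem 1 can be improved for one leader.

### C. Which Cycles Can Be Allowed

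One might hope to improve a triangular cactus by adding links. Theorem 1 shows that the noise exponents cannot improve, and the next result shows that AGAS can be lost.

**Theorem 3.** Consider the noise-free system (2), (3).

i) Let agent 1 be the only leader, and let the neighbors of each follower be those in a connected undirected graph $\mathcal H$ on all the agents. The identity is AGAS for all positive symmetric gains and all positions with no three collinear if and only if $\mathcal H$ is a triangular cactus.

ii) With any set of leaders, suppose that $\mathcal G$ contains a directed cycle of length at least four. Then there are positive gains and positions, with no three collinear, for which the identity is not AGAS.

*Proof.* Sufficiency in i) is Proposition 1. If $\mathcal H$ has a bridge $\{i,j\}$, rotate all the estimates beyond it by a common angle about $b_{ij}$. This gives a curve of equilibria through the identity, which is then not asymptotically stable. Any other block that is not a triangle contains a cycle of length at least four. It remains, in both parts, to treat such a cycle.

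Within this proof, number its agents $1,\dots,h$ cyclically. Place the first four at

$$(0,0,0),\quad(1,0,0),\quad(1,1,0),\quad(1,1,2).$$

Place the others in order on the open segment from the fourth back to the first, and place the remaining agents at any other distinct points. Let $d_k=b_{k,k+1}$. Then $d_1,d_2,d_3$ form the standard basis and $d_4=\dots=d_h=-(1,1,2)/\sqrt6$. Put $u_k=Q_kd_k$ and define, on $SO(3)^h$,

$$\mathcal Z=\{Q:\ Q_kd_k=Q_{k+1}d_k\text{ for all }k\},\qquad\Delta=\det[u_1\ u_2\ u_3].$$

On $\mathcal Z$ we have $u_k^Tu_{k+1}=d_k^Td_{k+1}$. Thus $u_4=\dots=u_h$, and $u_2$ is orthogonal to $u_1$ and $u_3$. Moreover, $u_4^Tu_1=-1/\sqrt6$ and $u_4^Tu_3=-2/\sqrt6$, so $u_3\ne\pm u_1$. Hence $\Delta\ne0$ on $\mathcal Z$.

The identity has $\Delta=1$. Taking each $Q_k$ to be a half-turn about an axis orthogonal to $d_{k-1}$ and $d_k$ gives a point of $\mathcal Z$ with $\Delta=-1$. If the leader lies on the cycle, a common left rotation makes its error $I_3$ without changing $\Delta$. So $\mathcal Z_-=\mathcal Z\cap\{\Delta<0\}$ is compact and contains an admissible state.

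For i), let $U_0=\frac12\sum_k\|(Q_k-Q_{k+1})d_k\|^2$. By compactness, $U_0\ge\mu>0$ on $\{\Delta=0\}$. Use unit gains on the cycle and small gains elsewhere. Perturb the positions slightly to remove collinear triples, keeping the functions $U_0$ and $\Delta$ unchanged. Then $|U-U_0|<\mu/3$ everywhere. Since (6) holds on any undirected graph, the nonempty open set $\{U<\mu/2,\ \Delta<0\}$ is forward invariant. No solution in it converges to the identity.

For ii), first give the cycle edges unit gains and all other edges zero gains, so that $\sigma_k=Q_kd_k\times Q_{k+1}d_k$. Let $\varphi_k$ be the angle between these two factors. Put $n_k=\sigma_k/\|\sigma_k\|$, with $n_k=0$ if $\sigma_k=0$. Near $\mathcal Z_-$, the Lipschitz functions $\varphi_k$ satisfy $\dot\varphi_k=n_k^T(\sigma_{k+1}-\sigma_k)$ for almost every $t$. Therefore

$$\frac{d}{dt}\sum_k\varphi_k=-\sum_k\|\sigma_k\|\,(1-n_k^Tn_{k-1})\le0 .$$

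Suppose equality holds and some $\sigma_k\ne0$. Going around the cycle shows that all the $n_k$ are the same unit vector. It is orthogonal to $u_1,u_2,u_3$, so $\Delta=0$, which is impossible near $\mathcal Z_-$. By LaSalle's principle, $\mathcal Z_-$ is asymptotically stable.

By (F5), some neighborhood of $\mathcal Z_-$ inside $\{\Delta<0\}$ stays forward invariant when the zero gains are made small and positive and the positions are slightly perturbed. An open set of solutions therefore fails to converge to the identity. ∎

## V. EXAMPLE

Theorem 1 exhibits one bad solution. In the following example, the square-root error occurs for almost every initial condition.

Take three agents at the vertices of an equilateral triangle, with $\mathcal N_2=\{1,3\}$, $\mathcal N_3=\{1,2\}$ and any positive gains. Let all measurements be exact except $\bar b_{23}$ and $\bar b_{32}$. Turn these two within the plane of the triangle by a small angle $\varepsilon>0$, so that both followers measure the interior angle $\alpha=\pi/3+\varepsilon$. By Lemma 3 and (F4), almost every solution converges to a global minimizer of (9).

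The cost (9) vanishes exactly when $Q_2$ fixes $b_{21}$, $Q_3$ fixes $b_{31}$, and $Q_2\bar b_{23}=-Q_3\bar b_{32}$. Let $Q_2$ be the rotation by $\varphi$ about $b_{21}$. A suitable $Q_3$ exists exactly when $b_{13}^TQ_2\bar b_{23}=\cos\alpha$, that is,

$$-\tfrac12\cos\alpha+\tfrac{\sqrt3}2\sin\alpha\cos\varphi=\cos\alpha .$$

This equation is solvable, so the minimum cost is zero. By symmetry, $Q_3$ has the same rotation angle as $Q_2$. For almost every initial condition, and whatever the gains,

$$\lim_{t\to\infty}e(t)=\arccos\big(\sqrt3\cot(\pi/3+\varepsilon)\big)\sim\big(8\varepsilon/\sqrt3\big)^{1/2}\quad(\varepsilon\to0).$$

If agent 2 is instead a leader and $k_{31}=k_{32}$, the best alignment for agent 3 splits an in-plane mismatch of $2\varepsilon$ equally, so its error is $\varepsilon$. The two formulas give the following values.

| Bearing bias | Error with two leaders | Error with one leader |
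|---|---|---|
| $0.01^\circ$ | $0.01^\circ$ | $1.6^\circ$ |
| $0.1^\circ$ | $0.1^\circ$ | $5.1^\circ$ |
| $1^\circ$ | $1^\circ$ | $16.2^\circ$ |

## VI. CONCLUSIONS

The attitude observer of [4] does not need its second leader for almost global convergence. It does need it for exponential convergence and linear noise gains, and so does every smooth tree-local observer. With one leader, the best exponent for bearing errors is $1/2$ among all tree-local observers. Among smooth, asymptotically stable ones, the best exponent for gyro errors is $1/3$, and the best rate with one critical mode is $t^{-1/2}$. The original observer attains all three.

Two questions remain open. For smooth observers with several critical modes, we exclude only decay of order $o(1/t)$, and we do not know whether a rate faster than $t^{-1/2}$ is possible. We have also not classified the directed graphs whose cycles all have length at most three, when the gains are arbitrary.
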